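# The Cost of Tree Search in One-bit Compressed Sensing With Manifold Data

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how much preprocessing is needed to avoid exhaustive search when a signal on a union of $d$-dimensional manifolds is decoded from $m$ dithered one-bit measurements. We consider tree decoders, a class containing hashing and data-dependent pivot trees. We construct a geometric multi-resolution analysis with $K$ planes at the target accuracy on which every tree decoder with the known bit flip tolerance of exhaustive search makes $K^{1-o(1)}$ probes or stores $K^{3-\varepsilon}/m$ entries. With fewer flips, extra measurements buy speed, and we determine this trade-off up to $O(1/d)$ in the exponent. These lower bounds hold for all i.i.d. isotropic measurements in high ambient dimension. The matching decoders use Gaussian measurements without analog noise and recover any fixed signal with high probability.**

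## I. Introduction

Dirksen, Iwen, Krause-Solberg and Maly [1] showed how to recover a signal $x$ on a union $\mathcal M\subset\mathbb R^D$ of $d$-dimensional manifolds from $m$ bits

$$y=\operatorname{sign}(Ax+\nu+\tau),$$

where $\nu$ is noise and $\tau$ is a random dither. Their decoders know $\mathcal M$ only through a geometric multi-resolution analysis (GMRA), which at accuracy $\delta$ consists of about $K=\delta^{-d/2}$ affine planes. Their first algorithm inspects every plane. It tolerates analog noise and a fraction $\beta\simeq\delta/\log(1/\delta)$ of flipped bits. Their second algorithm replaces this search by a nearest neighbor query, but uses up to about $K^4$ centers and $m\gtrsim\delta^{-6}$.

This note determines how far these costs can be reduced by a search tree with $S$ entries and $T$ probes per signal. Let $\nu=0$, let $m$ be polynomial in $1/\delta$, and let $D$ be large. If $\min\{m,1/\beta\}=\delta^{-1-\mu}$ with $\mu>0$, and $S=K^{1+u}$ with $0<u<2$, then for Gaussian measurements and a fixed signal the optimal worst-case number of probes is

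$$T=K^{\max\{1-\mu u,\,0\}+O(1/d)+o(1)}. \tag{1}$$

For $u>2$, two probes suffice. At the flip tolerance of [1] we have $\mu=0$, and we show that even trees of size $K^{3-\varepsilon}/m$ save only logarithmic factors. Without flips and with $m=\delta^{-6}$, the size needed for $T=K^{O(1/d)}$ is $K^{6/5+O(1/d)}$. We also show that Gaussian analog noise much larger than $\delta$ defeats all trees of polynomial size.

The lower bounds in [2], [3], [4] concern the number of measurements, whereas in our example exhaustive search succeeds with the number prescribed in [1]. Closer to our results are the list-of-points bounds for near neighbors [5], set similarity [6] and partial match [7], which treat data-independent structures. We follow their strategy of bounding the success probability of each list. Two further ingredients are needed: a reduction for data-dependent trees, and a partial match inequality for revealed coordinates that are determined by only $d$ random parameters. We make no claim about unrestricted algorithms.

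## II. Preliminaries

We write $\mathcal B(z,r)$ for a Euclidean ball, $\mathbb P_E$ for the projection onto a closed convex set $E$, and $d_H$ for the Hamming distance. The rows of $A$ are $a_1,\dots,a_m$. The dither is uniform on $[-\lambda,\lambda]^m$, and $A,\nu,\tau$ are independent. We fix $d$ and $b\ge1$, let $j\to\infty$, assume $m\le\delta^{-b}$, and set

$$\delta=4^{-j},\qquad K=2^{dj},\qquad \Gamma=\max\{1,\ \delta\min\{m,1/\beta\}\}.$$

"With high probability" (w.h.p.) means with probability $1-o(1)$. Implicit constants may depend on fixed parameters, but not on $D$, the planes or the signal.

We use the GMRA axioms of [1] with radius one and a constant that is uniform over $\mathcal M$.

**Definition II.1.** *Fix $C\ge1$ and $C_1,C_2>0$. A GMRA of $\mathcal M\subset\mathcal B(0,1)$ with constant $C^*$ has, at each level $i\geq1$, at most $C2^{di}$ centers $c_{i,k}$ and affine $d$-planes $P_{i,k}\ni c_{i,k}$ with the following properties.*

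*(a) For $i$ above a fixed level, all centers are within $C_12^{-i-2}$ of $\mathcal M$.*

*(b) Each $z\in\mathcal M$ is within $C^*2^{-2i}$ of the plane of its nearest center.*

*(c) Each $z\in\mathcal M$ is within $C^*2^{-i/2}$ of $P_{i,k}$ whenever*
$$\|z-c_{i,k}\|_2\le C_2\sqrt i\,\max\{\min_{k'}\|z-c_{i,k'}\|_2,\ C_12^{-i-1}\}.$$

If $C^*=16$, then level $j'=j+\lceil\log_2(4j)\rceil$ has $O(j^dK)$ planes and approximates $\mathcal M$ within $\delta/j^2$.

**Definition II.2 (Tree decoder).** *A tree decoder uses a rooted tree with countable branching, whose nodes are initially empty. All its rules are measurable and may depend on $A$, $\tau$ and private randomness.*

*Offline, the distinct planes are inserted at the root in uniformly random order. A plane arriving at an empty node is stored there as its pivot. A plane arriving at an occupied node is copied to a possibly empty set of children. This set is determined by the plane, the node, and the pivots on the path from the root to that node.*

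*Online, the decoder receives a bit string $y_c$. It probes the root and then, adaptively, children of occupied nodes that it has probed. A probe reveals the content of a node. The output $x^\#$ is any function of $y_c$ and the probe results.*

*The decoder has cost $(S,T)$ if at most $S$ nodes are ever occupied and at most $T$ are probed per signal.*

**Remark II.3.** Exhaustive search is a single path, with cost $(K,K)$. Hash tables are paths attached to the root, so the second algorithm of [1] is a tree decoder when its search uses multi-index or locality-sensitive hashing. Vantage point trees with random pivots are also covered. Computation is free, and $x^\#$ need not lie on any plane.

Our example is a stack of parallel discs. Let $H\in\mathbb R^{D\times d}$ and $v_1,\dots,v_K\in\mathbb R^D$ have independent $N(0,1/D)$ entries. For $\rho=4\delta$ and $0<\ell\le1/4$, set

$$\mathcal M=\bigcup_{k\le K}\{Hp+\rho v_k:\|p\|_2<\ell\},\qquad D\ge\max\{m,1/\delta\}^6. \tag{2}$$

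A *random signal* is obtained by drawing $p$ and $k$ uniformly.

**Lemma II.4.** *W.h.p., $\mathcal M$ has a GMRA with constant $16$ whose distinct planes at every level $i\ge j$ are the $K$ planes $\operatorname{ran}H+\rho v_k$.*

*Proof:* By Gaussian concentration, w.h.p. we have $\|H\|\le2$, $\|v_k\|_2\le2$, $\|H^Tv_k\|_2\le\delta$ and $\operatorname{dist}(v_k-v_{k'},\operatorname{ran}H)\ge1$ for all $k\ne k'$. At levels $i<j$, use the single plane $\operatorname{ran}H$ with center $0$. The distances to be bounded in (a)–(c) are then at most $2\rho$, which suffices.

For $i\ge j$, choose a $3\ell2^{j-i}$-net of the ball $\{\|p\|_2<\ell\}$ with at most $2^{d(i-j)}$ points $g$. Use the centers $Hg+\rho v_k\in\mathcal M$. For $k'\neq k$,

$$\|H(p-g)+\rho(v_k-v_{k'})\|_2^2\ge\|H(p-g)\|_2^2-2\rho\delta+\rho^2>\|H(p-g)\|_2^2.$$

Hence the nearest center lies on the signal's own disc, which proves (b). The distance in (c) is at most $4\rho\le16\cdot2^{-i/2}$ if $i\le4j$. For $i>4j$, the radius in (c) is $O(\sqrt i\,2^{j-i})<\rho$, so only centers on the signal's own disc qualify. ■

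## III. Main Results

The lower bound rests on the following observation. A bit carries information about $v_k$ only if its hyperplane passes within about $\delta$ of $Hp$. Thus $y$ reveals few coordinates of $Av_k$, and which ones it reveals depends on $p$, which is unknown offline. In the lower bounds we even give the decoder $H$ and identify each plane with its vector $v_k$. A probe then reveals all GMRA data of that disc, at all levels.

We first remove the dependence of the tree on the signal's plane.

**Lemma III.1.** *Fix the rules of a decoder of cost $(S,T)$. Put $r=\log(KS)$, $\kappa=r/K$ and $s=jS/K$. Let $v_1,\dots,v_{K-1},v$ be i.i.d., and let $\theta$ be independent and uniform on $[K]$. Build $\mathcal T'$ from $v_1,\dots,v_{K-1}$, and build $\mathcal T$ from this sequence with $v$ inserted at position $\theta$. Let $G(y)$ be the set of nodes probed in $\mathcal T'$ on input $y$.*

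*There are sets $F_u$, indexed by the nodes and determined by $v_1,\dots,v_{K-1}$, such that:*

*(a) the runs on $\mathcal T$ and $\mathcal T'$ with input $y$ agree unless $(v,\theta)\in F_u$ for some $u\in G(y)$;*

*(b) w.h.p., $\sum_uP_{v,\theta}(F_u)\le s$ and $\sup_uP_{v,\theta}(F_u)\le\kappa$.*

*Proof:* Let $u$ be the root or a child of an occupied node of $\mathcal T'$. For all other nodes put $F_u=\emptyset$. Let $n'$ be the index of the parent's pivot, with $n'=0$ at the root. Let $n$ be the index of the pivot of $u$, with $n=K$ if $u$ is empty. Let $R_u$ be the set of planes that the pivots above $u$ route to $u$, and define

$$F_u=R_u\times\{n'+1,\dots,n\}.$$

Suppose the ancestors of $u$ have the same pivots in both trees. Then $u$ stores $v$ in $\mathcal T$ if $(v,\theta)\in F_u$, and otherwise has the same content in both trees. Induction on the depth gives (a).

If $(v,\theta)\in F_u$, then all ancestors are filled before $v$ arrives, so $u$ stores $v$. The full inserted sequence is independent of $\theta$, so $v$ is stored at most $S/K$ times on average. Markov's inequality gives the first part of (b).

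Now condition on the insertions up to the stopping time $n'$, and let $\pi=P(v\in R_u)$. Then $P_{v,\theta}(F_u)=\pi(n-n')/K$, and $n-n'$ is a truncated geometric variable with parameter $\pi$. The event $\pi(n-n')>r$ has probability at most $e^{1-r}$. It is possible only if $\pi(K-n')>r$, and in that case $u$ becomes occupied with probability at least $1-e^{1-r}\ge1/2$. Hence

$$P\big(P_{v,\theta}(F_u)>\kappa\big)\le2e^{1-r}P(u\text{ is occupied in }\mathcal T').$$

The sum over $u$ is at most $2e^{1-r}S=2e/K$. ■

The next lemma limits how well the revealed coordinates can distinguish a distribution of bounded density from the uniform one. Its proof uses the symmetric polynomial argument of [8].

**Lemma III.2.** *Let $q\in\mathbb N$ and $r\ge q$. Let $U$ be uniform on $[\Lambda]^m$, and let $Q\le e^rU$ be a probability measure. Let $I(p)\subset[m]$ be a random set with $P(J\subset I(p))\le\omega$ whenever $|J|=q$. If membership in $\mathcal A_p\subset[\Lambda]^m$ depends only on the coordinates in $I(p)$, then*

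$$\mathbb E_pQ(\mathcal A_p)\le e^4\Lambda^{q-1}\,\mathbb E_pU(\mathcal A_p)+2e^{-r}+(66r^3)^q\omega.$$

*Proof:* Draw $w\sim Q$ independently of $I=I(p)$. Set

$$\xi_i=\sqrt{\Lambda Q(w_i\mid w_{<i})},\qquad Z=\prod_{i\in I}\xi_i^2.$$

For fixed $I$ and $a\in[\Lambda]^I$,

$$\mathbb E\,[1_{\{w_I=a\}}/Z]=\Lambda^{-|I|}\sum_{w_I=a,\ Q(w)>0}\ \prod_{i\notin I}Q(w_i\mid w_{<i})\le\Lambda^{-|I|}.$$

Thus $Q(\mathcal A_p\cap\{Z\le M\})\le M\,U(\mathcal A_p)$ for every $M$. It remains to bound $P(Z>e^4\Lambda^{q-1})$.

Let $\langle\cdot\rangle$ denote the uniform average over $w_i$ with $w_{<i}$ fixed. Then $\langle\xi_i^2\rangle=1$, and we put $h_i=\langle(\xi_i-1)^2\rangle=2-2\langle\xi_i\rangle$. Let $\varepsilon_i$ be the indicator of $\xi_i>1+1/r$. When $\varepsilon_i=1$,

$$\xi_i\le2r^2(\xi_i-1)^2,\qquad \xi_i^2\le4r^2(\xi_i-1)^2. \tag{3}$$

Consequently,

$$\mathbb E\Big[\xi_i^{-1}\Big(1+\frac{\varepsilon_i}{8r^2}\Big)\,\Big|\,w_{<i}\Big]\le1-\frac{h_i}2+\frac{h_i}4\le e^{-h_i/4}.$$

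Apply Markov's inequality to the resulting supermartingale and use $\prod_{i\le m}\xi_i\le e^{r/2}$. With probability at least $1-e^{-r}$,

$$\sum_{i\le m}\Big(\frac{\varepsilon_i}{9r^2}+\frac{h_i}4\Big)\le\frac{3r}2. \tag{4}$$

Put $g_i=\min\{1,11r^2h_i\}$ and $z_i=\max\{\varepsilon_i,g_i\}\in[0,1]$. Under (4), $\sum_{i\le m}z_i\le66r^3$. If $\sum_{i\in I}z_i\ge q$, then the sum of $z_{i_1}\cdots z_{i_q}$ over tuples of distinct indices in $I$ is at least $q!\ge1$. The expectation of this sum over $I$ is at most $(66r^3)^q\omega$. Hence

$$P\Big(\sum_{i\in I}z_i\ge q\Big)\le e^{-r}+(66r^3)^q\omega. \tag{5}$$

Finally, let $\zeta_i=\min\{\xi_i,1+1/r\}$. Taylor's formula when $\varepsilon_i=0$, and (3) when $\varepsilon_i=1$, give

$$\xi_i^2\zeta_i^r\le1+(r+2)(\xi_i-1)+11r^2(\xi_i-1)^2.$$

Since $\langle\xi_i\rangle\le1$ and $\zeta_i^r\le e$, we obtain $\mathbb E[\zeta_i^r\mid w_{<i}]\le e^{g_i}$. Therefore $\prod_{i\in I}\zeta_i^re^{-g_i}\le e^r$ with probability at least $1-e^{-r}$.

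Suppose this holds and the event in (5) fails. Then $\prod_{i\in I}\zeta_i\le e^2$, and at most $q-1$ indices in $I$ have $\xi_i\ne\zeta_i$. As $\xi_i^2\le\Lambda$, it follows that $Z\le e^4\Lambda^{q-1}$. ■

We can now prove the lower bound.

**Theorem III.3.** *Let $A$ have i.i.d. isotropic rows, let $\lambda\ge1$, $\nu=0$ and $\beta\ge0$, and fix $q\in\mathbb N$. Consider a tree decoder with*

$$S\le j^{-6q}K\,(\ell/\delta)^{\min\{q,d\}}\,m^{-q/(|d-q|+1)},\qquad T\le j^{-6q}K\,\Gamma^{1-q}. \tag{6}$$

*For a random signal $x$ on (2), there is a string $y_c$ with $d_H(y_c,y)\le\beta m$ such that $\|x^\#-x\|_2>\delta$ w.h.p. The string $y_c$ does not depend on the decoder or its randomness.*

*Proof:* Write $x=Hp+\rho v$. By exchangeability we are in the setting of Lemma III.1, and $r\simeq j$ because $S\le K^3$.

We first construct $y_c$. Write $A=\sqrt D\,\Sigma^{1/2}O$, where $\Sigma=AA^T/D$ and $OO^T=\mathrm{Id}_m$. Then $B=\sqrt D\,OH$ and $W=\sqrt D\,Ov$ are independent standard Gaussian arrays, independent of $(A,\tau,p)$, and

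$$Ax=\Sigma^{1/2}(Bp+\rho W).$$

Let $N=\operatorname{diag}(\|a_i\|_2/\sqrt D)$. Isotropy gives $\mathbb EN_{ii}\le1$ and $\mathbb E\|\Sigma-N^2\|_F^2\le m^2/D$. The Powers–Størmer inequality [9] states that $\|X^{1/2}-Y^{1/2}\|_F^2\le\operatorname{tr}|X-Y|$ for positive semidefinite $X,Y$. It yields

$$\mathbb E\|\Sigma^{1/2}-N\|_F^2\le m^{3/2}D^{-1/2}.$$

Partition $\mathbb R$ into $\Lambda=\lceil j\Gamma\rceil$ intervals of equal Gaussian measure. Let $w_i$ index the interval containing $W_i$, and let $\bar W_i$ be the point of its closure nearest to zero. With $t=\sqrt{2\log\Lambda}\lesssim\sqrt j$,

$$|\bar W_i|\le t,\qquad \mathbb E|W_i-\bar W_i|\le(2t+2)/\Lambda.$$

Indeed, the bounded intervals have total length at most $2t$, and the mean overshoot on each unbounded interval is at most one. Define

$$\bar y=\operatorname{sign}\big(N(Bp+\rho\bar W)+\tau\big).$$

Since each $\tau_i$ has density at most $1/2$,

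$$\mathbb E\,d_H(y,\bar y)\le m^{5/4}D^{-1/4}+\rho m(t+1)/\Lambda=o(\max\{1,\beta m\}).$$

The Hamming distance is an integer, so $d_H(y,\bar y)\le\beta m$ w.h.p. Put $y_c=\bar y$ on this event, and $y_c=y$ otherwise.

Next we bound the probability that given coordinates are revealed. The string $\bar y$ depends on $v$ only through the $w_i$ with $i$ in

$$I(p)=\{i:\ N_{ii}>0,\ |(Bp)_i+\tau_i/N_{ii}|\le\rho t\}.$$

For $|J|=q$, let $B_J$ consist of the rows of $B$ indexed by $J$. Let $V_J$ be the product of its $\min\{q,d\}$ singular values. By Gram–Schmidt, $V_J$ is distributed as a product of independent $\chi_n$ variables, where $n$ runs from $n_0=|d-q|+1$ to $\max\{q,d\}$. We have $P(\chi_{n_0}\le\eta)\le\eta^{n_0}$, and $\mathbb E\chi_n^{-n_0}<\infty$ for $n>n_0$. Hence $P(V_J\le\eta)\lesssim\eta^{n_0}$, and w.h.p. $V_J\ge j^{-1}m^{-q/n_0}$ for all $J$.

Along a right singular vector of $B_J$ with singular value $\sigma>0$, the set $\{p:J\subset I(p)\}$ has width at most $2\sqrt q\,\rho t/\sigma$. Comparing volumes gives

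$$P_p(J\subset I(p))\le\omega,\qquad \omega\simeq j\,(\delta\sqrt j/\ell)^{\min\{q,d\}}m^{q/n_0}. \tag{7}$$

Now condition on everything except $(p,v,\theta)$, and assume (7) and Lemma III.1(b). Greedily divide the nodes into at most $1+s/\kappa\lesssim s/\kappa$ groups, each with $\sum P(F_u)\le2\kappa$.

Fix a group and let $F$ be the union of its sets $F_u$. The measure $a\mapsto P(F\cap\{w=a\})$ is dominated by $U$ and has mass at most $2\kappa$. Taking a convex combination with $U$ shows that it is dominated by $2\kappa Q$ for a probability measure $Q\le U/(2\kappa)\le e^rU$. Let $\mathcal A_p$ be the set of $w$ for which $G(\bar y)$ meets the group.

We apply Lemma III.2 and sum over the groups. Each run meets at most $T$ groups. So the probability that the runs on $\mathcal T$ and $\mathcal T'$ with input $\bar y$ differ is at most a constant times

$$\kappa\Lambda^{q-1}T+se^{-r}+sr^{3q}\omega\ \lesssim\ j^{-5q}+jK^{-2}+j^{2-5q/2}=o(1).$$

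Finally, the output on $\mathcal T'$ with input $\bar y$ depends on $v$ only through $Ov$. Given $A$, the component $v^\perp$ of $v$ in $\ker O$ is an independent Gaussian vector in dimension $D-m$, with coordinate variance $1/D$. Among balls of equal radius, the centered one has the largest Gaussian measure. This output is therefore within $\delta$ of $x$ with probability at most $P(\|v^\perp\|_2\le1/4)=o(1)$. ■

By Lemma II.4 and averaging, every decoder satisfying (6) fails w.h.p. on some fixed GMRA with constant $16$ and some fixed signal. Taking $\ell=1/4$ and $q$ large gives the following consequence.

**Corollary III.4.** *In the setting of Theorem III.3, fix $\varepsilon>0$ and let $\beta\ge\delta/j^{O(1)}$, as in [1, Theorem III.3]. Suppose a tree decoder attains accuracy $\delta$ with probability at least $1/2$ on every GMRA with constant $16$, for each signal and each corruption of at most $\beta m$ bits. Then*

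$$S\ge K^{3-\varepsilon}/m\qquad\text{or}\qquad T\ge K/j^{O(1)}.$$

**Remark III.5.** Quantization causes this obstruction. For Gaussian $A$ and $m>d$, the component of the unquantized vector $Ax$ orthogonal to $\operatorname{ran}(AH)$ identifies the disc, so one hash table of size $K$ would suffice.

For $\ell=2^{-j}$, every signal is within $O(2^{-i})$ of a center at each level $i$, and the dichotomy persists with $K^{2-\varepsilon}/m$. The example uses that [1] does not require well-separated centers.

It is noted in [1] that the second algorithm tolerates little analog noise. Lemma III.1 and the hypercontractive argument of [5] show that all fast tree decoders of polynomial size share this weakness.

**Proposition III.6.** *Let $A$ have i.i.d. symmetric, isotropic, $L$-subgaussian rows, and let $\nu\sim N(0,\sigma^2\mathrm{Id})$. There is a constant $C_L$ such that the following holds whenever $\alpha=C_L\delta/\sigma<1$. A tree decoder with $S\le K^{O(1)}$ and $TS^\alpha\le K/j^2$ has error greater than $\delta$ w.h.p. for a random signal on (2), even if $y_c=y$.*

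*Proof:* By the standard subgaussian operator norm bound, $\|A\|\le C_L\sqrt D/4$ w.h.p. Condition on everything except $(v,\theta,\nu)$. Then $y$ is a function of $X=\rho Av+\nu$, whose canonical correlations with $v$ are at most $\alpha$. Gaussian hypercontractivity [10] gives

$$\mathbb Ef(v)g(X)\le\|f(v)\|_{1+\alpha}\|g(X)\|_{1+\alpha}.$$

Apply this with $f(v)=P_\theta((v,\theta)\in F_u)$ and $g=1_{\{u\in G(y)\}}$. By Hölder's inequality, the two runs in Lemma III.1 differ with probability at most

$$\sum_u\big(P(F_u)P(u\in G(y))\big)^{1/(1+\alpha)}\le(T\kappa^{1-\alpha}s^\alpha)^{1/(1+\alpha)}=o(1).$$

The last paragraph of the proof of Theorem III.3 completes the argument. ■

We turn to matching upper bounds, under the following assumption.

**(G)** *The matrix $A$ is standard Gaussian, $\lambda=j$, $\nu=0$ and $\Gamma\ge j^{10}$. There are at most $j^{d+1}K$ affine $d$-planes, and the fixed signal $x\in\mathcal B(0,1)$ is within $\delta/j^2$ of one of them. The string $y_c$ satisfies $d_H(y_c,y)\le\beta m$. It may depend on $(A,\tau,x)$, but not on the decoder's randomness.*

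Our decoders use at most $\Gamma/(j\delta)$ randomly selected rows. With probability at least $1-1/j$, none of these is corrupted, so it suffices to analyze $y_c=y$. Integrating over $\tau_i$ shows that, for large $j$ and $z,z'\in\mathcal B(0,2)$,

$$\frac{\|z-z'\|_2}{4j}\le P(\text{bit }i\text{ separates }z\text{ and }z')\le\frac{\|z-z'\|_2}{2j}. \tag{8}$$

The first bound is a direct use of locality-sensitive hashing [11].

**Proposition III.7.** *Under (G), a tree decoder with $S=K^{3+o(1)}$ and $T=2$ has error at most $\delta$ w.h.p.*

*Proof:* Choose a $\delta/j^2$-net of the part of each plane in $\mathcal B(0,2)$. There are at most $K^{3+o(1)}$ net points in total. The key of a point is its sign pattern on $\lceil cj^2/\delta\rceil$ rows, where $c$ is a large constant. The root sends each plane to the children indexed by the keys of its net points. Occupied children discard later arrivals.

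By (8), w.h.p. $x$ shares its key with its nearest net point, and no two net points at distance at least $\delta/2$ share a key. Probe the root and the child with the observed key. One of the pivots found has a net point with this key, and we output that point. ■

Smaller trees require removing the directions that many planes share. We do this by sampling planes and passing to the orthogonal complement of their span, in the spirit of the sampling step in [7]. We then apply Gaussian filters as in [5]. The decoder can find a suitable filter because a bit that contradicts its current estimate by a large margin certifies a large projection of the residual.

Split the selected rows into batches of size $n=\lfloor\Gamma/(j^3\delta)\rfloor$, of which we use $O(j)$. Put $N_0=\lfloor\Gamma/j^{10}\rfloor$. For a linear subspace $E$, let $z_E$ be the result of $j$ steps of

$$z\leftarrow\mathbb P_{E\cap\mathcal B(0,1)}\Big(z+\frac\lambda n\sum_i\big(y_i-\operatorname{sign}(\langle a_i,z\rangle+\tau_i)\big)a_i\Big),$$

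starting at $0$ and using a fresh batch in each step. This is the projected gradient iteration of [2], [12].

**Lemma III.8.** *Assume (G). If $E$ is fixed, $\dim E\le(d+1)N_0$ and $\Delta=\max\{\operatorname{dist}(x,E),\delta/j\}$, then $\|z_E-\mathbb P_Ex\|_2\le\Delta/j$ w.h.p.*

*Proof:* Gaussian integration by parts gives

$$\lambda\,\mathbb E\operatorname{sign}(\langle a_i,z\rangle+\tau_i)a_i=P(|\langle a_i,z\rangle|\le\lambda)\,z.$$

Thus the update, projected onto $E$, has mean within $4e^{-j^2/2}\le\eta:=\delta/j^5$ of $\mathbb P_Ex$. Its variance is at most

$$\frac{2\lambda}n\,\mathbb E\,|\langle a_i,x-z\rangle|\,\|\mathbb P_Ea_i\|_2^2\le\frac{4\lambda\dim E}n\|x-z\|_2\le\eta\|x-z\|_2.$$

Projections are nonexpansive, so the distances $e_l$ from the iterates to $\mathbb P_Ex$ satisfy

$$\mathbb Ee_{l+1}^2\le\eta(\Delta+\mathbb Ee_l)+\eta^2\le\mathbb Ee_l^2/32+\eta\Delta+9\eta^2.$$

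Hence $\mathbb Ee_j^2\lesssim32^{-j}+\eta\Delta\lesssim\Delta^2/j^4$, and Markov's inequality applies. ■

We now identify each plane with its linear span $V$, of dimension at most $d+1$, and write $V_E=\mathbb P_{E^\perp}V$. For an integer $q\ge0$, set

$$t=\sqrt{2\log\Gamma},\qquad \pi=P(\chi_{d+1}\ge t-4),\qquad T_0=\lceil j^{d+1}K(j^4/N_0+j\pi)^q\rceil.$$

---

**Algorithm 1: Span and filter**

**Offline:** The tree has $q$ stages. Each stage has its own $j$ estimation batches, one filter batch, and a number $N$ drawn uniformly from $[N_0]$.

A stage begins with a path of $N$ nodes. Let $E$ be the span of its pivots. The last node has one child for each filter row $a_i$, and the next stage begins there. A plane $V$ passes to every child $i$ with $\|\mathbb P_{V_E}a_i\|_2\ge t-3$. It is discarded if there are more than $jn\pi$ such children. After stage $q$, arriving planes are stored in a final path.

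**Online:**

I. In each stage, read the path and record the span $E$ of its pivots. Among the filter rows with $y_i\ne\operatorname{sign}(\langle a_i,z_E\rangle+\tau_i)$, choose one maximizing $|\langle a_i,z_E\rangle+\tau_i|$ and move to its child. If the path is not full or no such row exists, go to step III.

II. Record the first $T_0$ planes of the final path, or all of them if there are fewer.

III. Using $j$ fresh batches, compute $z_E$ for every recorded subspace $E$. Output the one with the fewest sign disagreements on one further batch.

---

**Theorem III.9.** *Assume (G) and fix an integer $q\ge0$. If $q\ge1$, assume also that $\log\Gamma\gtrsim j$. Then Algorithm 1 has error at most $\delta$ w.h.p., and*

$$S\le K\delta^{-q-o(1)},\qquad T\le\Gamma+K\Gamma^{-q}\delta^{-o(1)}.$$

*Its offline and online arithmetic costs obey the same bounds, up to a factor polynomial in $m$ and $D$.*

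*Proof:* For $q\ge1$ we have $t\simeq\sqrt j$ and $\pi=\Gamma^{-1+o(1)}$. Each plane enters $O((jn\pi)^q)$ paths, and $T\le qN_0+T_0$. All computations are elementary linear algebra, so the cost bounds follow.

Let $V^*$ contain a point $\tilde x$ with $\|x-\tilde x\|_2\le\delta/j^2$. Condition on the earlier stages of the run. Let $\mathcal S$ be the set of planes entering the current stage, and suppose $V^*\in\mathcal S$. These planes arrive in uniformly random order, and the batches of this stage are still independent. We claim that w.h.p. either $\operatorname{dist}(x,E)\le\delta/j$, or the set $\mathcal S'$ entering the chosen child satisfies

$$V^*\in\mathcal S',\qquad|\mathcal S'|\le(j^4/N_0+j\pi)|\mathcal S|. \tag{9}$$

Write $\mathbb P_{E^\perp}x=\Delta e$ with $\|e\|_2=1$, and call $V$ *aligned* if $\|\mathbb P_{V_E}e\|_2>1/j$. Adding an aligned plane to $E$ multiplies $\Delta^2$ by at most $1-j^{-2}$. As the planes are added one at a time, this can happen only $O(j^3)$ times while $\Delta>\delta/j$. The probability that the next plane is aligned equals the fraction of aligned planes among those remaining. Averaging over $N$ therefore gives

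$$\mathbb E\big[1_{\{\Delta>\delta/j\}}\cdot\#\{\text{aligned planes in }\mathcal S\}\big]\lesssim j^3|\mathcal S|/N_0. \tag{10}$$

Suppose $\Delta>\delta/j$. Then $V^*$ is not a pivot, so the path is full. By Lemma III.8, w.h.p. the residual $h=x-z_E$ satisfies $\|h-\Delta e\|_2\le\Delta/j$. Also $\|h\|_2\ge\Delta$. A filter row disagrees with $z_E$ by a margin of at least $(t-2)\Delta$ with probability at least

$$\frac\Delta{2\lambda}\big(P(\chi_1\ge t-1)-4e^{-j^2/2}\big)\gtrsim\frac1n\cdot\frac{e^t}{j^5t}.$$

The last factor tends to infinity, so w.h.p. such a row exists. The chosen row $a$ then satisfies $|\langle a,h\rangle|\ge(t-2)\Delta$.

The vector $h^*=\mathbb P_{E^\perp}\tilde x\in V^*_E$ is also within $\Delta/j$ of $\Delta e$. By a union bound, w.h.p. all filter rows satisfy $|\langle a_i,h^*-h\rangle|\le\Delta/4$ and $|\langle a_i,e\rangle|\le j$. Hence

$$\|\mathbb P_{V^*_E}a\|_2\ge\frac{t-9/4}{1+1/j}\ge t-3.$$

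By Markov's inequality, $V^*$ is discarded with probability at most $1/j$. This proves the first part of (9).

Let $a'$ be the component of $a$ orthogonal to $E\oplus\mathbb Re$. This space contains $x$ and $z_E$, so the choice of row does not depend on such components, and $a'$ remains standard Gaussian on the orthogonal complement. If $V$ is not aligned and $|\langle a,e\rangle|\le j$, then

$$\|\mathbb P_{V_E}a\|_2\le1+\|\mathbb P_{V_E}a'\|_2.$$

The right side reaches $t-3$ with probability at most $\pi$. Together with (10) and Markov's inequality, this proves (9).

Applying the claim $q$ times shows that w.h.p. some subspace recorded in step I or II is within $\delta/j$ of $x$. By Lemma III.8, its estimate in step III is w.h.p. within $2\delta/j$ of $x$. By (8) and Markov's inequality, this estimate has w.h.p. at most $n\delta/(8j)$ disagreements on the last batch. By Chernoff's inequality, an estimate at distance greater than $\delta$ has so few disagreements with probability at most $\exp(-n\delta/(32j))$. Since $n\delta/j\gtrsim j^6$, a union bound over the $e^{O(j)}$ candidates completes the proof. ■

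Combining the upper and lower bounds gives the trade-off.

**Corollary III.10.** *Let the measurements and corruptions be as in (G), with $\Gamma=\delta^{-\mu+o(1)}$ for a fixed $\mu\ge0$ and $D\ge\max\{m,1/\delta\}^6$. Consider tree decoders of size at most $K^{1+u}$ that, given level $j'$ of any GMRA with constant $16$, recover each fixed signal to accuracy $\delta$ with probability at least $1/2$.*

*For fixed $0<u<2$, the least possible $T$ satisfies (1), where the constant in $O(1/d)$ depends only on $b$ and $u$. For fixed $u>2$, two probes suffice.*

*Proof:* The upper bounds follow from Theorem III.9 with $q=\lceil ud/2\rceil-1$ and from Proposition III.7. For the lower bound we may assume that $d$ is large in terms of $b$ and $u$. Put

$$c=\frac{2b}{1-u/2},\qquad q=\lceil ud/2+c+1\rceil,\qquad \ell=\frac14.$$

Then $q\le d$ and $m^{q/(d-q+1)}\le\delta^{-c}$, so the first condition in (6) holds for large $j$. Theorem III.3 forces

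$$T>j^{-6q}K\Gamma^{1-q}=K^{1-\mu u-O(1/d)-o(1)}.$$

Since also $T\ge1$, this proves (1). ■
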